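# Efficiency bounds for depth-weighted L-statistics with given breakdown point at the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-weighted L-statistics can have a bounded influence function together with nearly full efficiency. We determine how large a breakdown point can be added to these properties. The model is the standard normal law in $\mathbb R^d$, efficiency is computed from the influence function, and breakdown means unbounded bias. The weight is any nonnegative, nondecreasing $C^1$ function of depth; it may depend on $d$ but not on the data. For spatial depth, as $d\to\infty$, the best efficiency tends to 1 at breakdown points below $(2-\sqrt2)/4\approx0.146$ and is exponentially small above this value. We find it up to a factor $1+O(d^{-1/2})$, also for signed and nonmonotone weights. For Tukey depth, and for its Huber type version with fixed tuning constant, the critical breakdown point is $e^{-(\beta^*+o(1))d}$ with an explicit $\beta^*\approx1.511$. For the smoothed Tukey depth with fixed constant $c$ it is $e^{-(c+o(1))\sqrt d}$, and for simplicial depth it is $e^{O(d)}/\sqrt{d!}$.

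**Keywords:** breakdown point; depth function; influence function; L-statistic; relative efficiency

**AMS Subject Classification:** Primary 62G35; Secondary 62H12

## 1. Introduction

A depth function orders multivariate observations by centrality, and averaging them with weights determined by depth gives a location estimator. These depth-weighted L-statistics (DL-statistics) go back to Liu (1990). Their asymptotic theory is developed by Zuo, Cui, and He (2004) and, for Tukey depth, by Massé (2004, 2009).

Dang, Serfling, and Zhou (2009) derive the influence functions (IFs) of DL-statistics for the spatial, simplicial, and generalized Tukey depths. For spatial depth they report an asymptotic relative efficiency (ARE) at the normal model that increases with the dimension, reaching 1.000 at $d=20$, while the IF is bounded. The weights used in that computation are positive at every positive depth, so the breakdown point is zero by Lemma 2.1 below. We ask how far any other choice of weights can improve on this.

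The breakdown side of the question is well understood. Donoho and Gasko (1992) treat Tukey depth trimming, Chen (1995) the simplicial median, and Konen and Paindaveine [8] the spatial quantiles. Closest in spirit are Dang and Serfling (2010), who weigh the masking breakdown point of depth-based outlier identifiers against their false positive rate. The efficiency calculations known to us, however, concern particular weights. The IF of a DL-statistic contains a term due to estimating the depth, which involves the derivative of the weight function. A bound for all weights has to control this term uniformly.

Here we obtain such bounds at the standard normal model, for weights that are nonrandom, nonnegative, nondecreasing $C^1$ functions of depth. A reflection inequality shows that, for all three depths, estimating the depth can only increase the variance. This yields an explicit bound on the ARE for every $d\ge3$. For spatial depth the bound is asymptotically attained, and the critical breakdown point as $d\to\infty$ is $(2-\sqrt2)/4$. For simplicial depth, and for the generalized Tukey depths of Dang, Serfling, and Zhou with fixed tuning constants, the critical breakdown point tends to zero, and we find its logarithm to first order. For Tukey depth the obstacle is the estimation of the depth itself: efficiency can be exponentially small even though almost nothing is trimmed.

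Section 2 gives the IFs and two properties shared by the three depths. Section 3 presents the efficiency bounds and their sharpness. Proofs are in the Appendix.

## 2. IFs and breakdown points of DL-statistics

Let $d\ge2$ and $F_0=N(0,I_d)$. Unless another law is indicated, $X,X_1,X_2,\dots$ are independent with law $F_0$. We write $\Phi,\varphi$ for the univariate normal cdf and density, and $Z$ for a variable with this law. The letter $C$ denotes absolute constants that may change from line to line.

For a depth $D$, the DL-functional is
$$L(F)=\frac{\int x\,W(D(x,F))\,dF(x)}{\int W(D(x,F))\,dF(x)}.$$
For the depths below, $D(x,F_0)=h(\|x\|)$ with $h$ nonincreasing. Put $w=W\circ h$. A *weight* is a function $W\in C^1[0,1]$ with $Ew(\|X\|)\neq0$, normalized so that $Ew(\|X\|)=1$. It is *monotone* if it is nonnegative and nondecreasing. Its *trimming radius* is $R(W)=\sup\{r:w(r)\ne0\}\in(0,\infty]$.

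Let $k(x,z)$ be the IF of $D(x,\cdot)$ at $F_0$, evaluated at $z$. The IF of $L$ at $F_0$ is $\mathrm{IF}=A+B$, where
$$A(z)=z\,w(\|z\|),\qquad B(z)=\int x\,W'(D(x,F_0))\,k(x,z)\,dF_0(x)\tag{1}$$
(Zuo, Cui, and Young, 2004; Dang, Serfling, and Zhou, 2009, Lemma 3.1). By orthogonal invariance, $B(z)$ is a multiple of $z$ and the covariance matrix of $\mathrm{IF}(X)$ is scalar. The ARE with respect to the sample mean is therefore
$$\mathrm{ARE}(W)=\|A+B\|_*^{-2},\qquad\text{where }\ \|\psi\|_*^2=d^{-1}E\|\psi(X)\|^2.\tag{2}$$
We take (1) and (2) as the definition of efficiency. Thus the sample size tends to infinity before the dimension does.

We say that $L$ *resists* contamination $\eta$ if, for some finite $M$,
$$\Big\|\int x\,W(D(x,F))\,dF\Big\|\le M\,\Big|\int W(D(x,F))\,dF\Big|\quad\text{for all }F=(1-\eta)F_0+\eta G .$$
The *breakdown point* $\varepsilon^*(W)$ is the supremum of such $\eta$. Laws at which all weights vanish do not count as breakdown, since one may use the spatial median there. Counting them would leave all our upper bounds on efficiency valid.

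For $0<\varepsilon<1/2$, the quantity of interest is
$$\mathcal E_d(\varepsilon)=\sup\{\mathrm{ARE}(W):W\text{ monotone},\ \varepsilon^*(W)\ge\varepsilon\},$$
with $\sup\emptyset=0$. The same supremum over all weights is denoted by $\mathcal E_d^{\rm all}(\varepsilon)$.

We now recall $k$ from Dang, Serfling, and Zhou (2009, Theorems 2.1, 2.5, 2.7) and, for Tukey depth, Romanazzi (2001). Write $x=r\theta$ with $r>0$ and $\|\theta\|=1$. For $z\ne x$, let $\alpha$ be the angle between $x$ and $z-x$.

### 2.1. *Spatial depth*

Here $D(x,F)=1-\|E_FS(x-X)\|$, where $S(x)=x/\|x\|$ and $S(0)=0$. With $m(r)=\|ES(re_1-X)\|$, we have
$$h=1-m,\qquad k(x,z)=m(r)+\cos\alpha .$$

### 2.2. *Simplicial depth*

Here $D(x,F)=P_F(x\in\Delta[X_1,\dots,X_{d+1}])$, where $\Delta$ denotes the closed simplex. The function $h$ is nonincreasing and tends to zero (Liu, 1990), and
$$k(x,z)=(d+1)\{q(x,z)-h(r)\},\qquad q(x,z)=P(x\in\Delta[z,X_1,\dots,X_d]).$$

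### 2.3. *Generalized Tukey depths*

Let $Y$ be a symmetric random variable independent of everything else. Let $F_u$ be the law of $u^TX$ under $F$, and let $\sigma$ be the MAD, scaled so that $\sigma(\Phi)=1$. Put
$$D(x,F)=\inf_{\|u\|=1}P_F\big(u^TX+\sigma(F_u)Y\ge u^Tx\big).$$
For continuous $Y$, the depth of Zhang (2002) with score $g(y)\propto2P(Y\le y)-1$ is a smooth increasing transform of $D$, and so gives the same DL-statistics. The three cases of Dang, Serfling, and Zhou are:

1. Tukey depth: $Y=0$.
2. Huber type depth: $Y$ uniform on $[-c,c]$.
3. Smoothed Tukey depth: $P(Y\le y)=(1+e^{-cy})^{-1}$.

In each case $h(r)=P(Z+Y\ge r)$ and, for almost every $x$,
$$k(x,z)=P(\theta^Tz+Y\ge r)-h(r)+E[Y\varphi(r-Y)]\,\mathrm{IF}(\theta^Tz;\sigma,\Phi).\tag{3}$$
The last two terms are even in $\theta$ and contribute nothing to $B$.

### 2.4. *Two properties common to the three depths*

The first lemma translates breakdown into trimming. It is an elementary counterpart of the breakdown results cited in Section 1.

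**Lemma 2.1:** *Let $0<\varepsilon<1/2$. Put $\tau_-=\tau_+=2\varepsilon$ for spatial depth, $\tau_-=\tau_+=1-(1-\varepsilon)^{d+1}$ for simplicial depth, and $\tau_-=\varepsilon/2$, $\tau_+=\varepsilon$ for the generalized Tukey depths. Let $W$ be monotone.*

*(i) If $\varepsilon^*(W)\ge\varepsilon$, then $W=0$ on $[0,\tau_-]$.*

*(ii) If $W=0$ on $[0,\tau_+]$, then $\varepsilon^*(W)\ge\varepsilon$.*

*For spatial depth, (i) holds for every weight.*

The second lemma says that contamination at $z$ favors the side of each contour that faces $z$. The simplicial case is the one that needs an argument, and ours uses normality.

**Lemma 2.2:** *For each of the three depths and every $z$, we have $k(x,z)\ge k(-x,z)$ for almost every $x$ with $x^Tz>0$. Consequently, for every monotone $W$,*
$$\|\mathrm{IF}\|_*^2\ge\|A\|_*^2+\|B\|_*^2.\tag{4}$$

## 3. Application to efficiency bounds

For $d\ge3$, define
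$$J_d(R)=d\,E\big[\|X\|^{-2};\|X\|\le R\big]=\frac d{d-2}\,P(\chi^2_{d-2}\le R^2).$$
Let $H(t)=(t-1-\log t)/2$ be the large deviation rate function of $\chi^2_d/d$.

**Theorem 3.1:** *Let $d\ge3$. For each of the three depths, every monotone weight satisfies $\mathrm{ARE}(W)\le J_d(R(W))$.*

### 3.1. *Efficiency of spatial DL-statistics*

For spatial depth in high dimension, the term $B$ is negligible however steep or oscillatory the weight is.

**Theorem 3.2:** *For spatial depth, $d\ge3$, and every weight $W$, monotone or not,*
$$\|B\|_*\le C\min\{d^{-1},J_d(R(W))\}^{1/2}\,\|A\|_* .$$

Let $R_\varepsilon$ solve $m(R_\varepsilon)=1-2\varepsilon$, and put
$$\lambda(\varepsilon)=\frac{(1-2\varepsilon)^2}{4\varepsilon(1-\varepsilon)},\qquad\varepsilon_0=\frac{2-\sqrt2}4 .$$
The function $\lambda$ is decreasing on $(0,1/2)$, and $\lambda(\varepsilon_0)=1$.

**Theorem 3.3:** *For spatial depth, $d\ge3$, and $0<\varepsilon<1/2$,*
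$$(d-2)\lambda(\varepsilon)\le R_\varepsilon^2\le(d+2)\lambda(\varepsilon),\qquad\mathcal E_d(\varepsilon)\le J_d(R_\varepsilon),\tag{5}$$
*and*
$$\left|\sqrt{J_d(R_\varepsilon)/\mathcal E_d(\varepsilon)}-1\right|\le C\min\{d^{-1},J_d(R_\varepsilon)\}^{1/2}.\tag{6}$$
*Inequality (6) also holds with $\mathcal E_d^{\rm all}$ in place of $\mathcal E_d$.*

**Corollary 3.4:** *For spatial depth the following hold. Parts (i)–(iii) also hold for $\mathcal E_d^{\rm all}$.*

*(i) Fix $\varepsilon$ and let $d\to\infty$. If $\varepsilon<\varepsilon_0$, then $\mathcal E_d(\varepsilon)\to1$. If $\varepsilon>\varepsilon_0$, then $d^{-1}\log\mathcal E_d(\varepsilon)\to-H(\lambda(\varepsilon))<0$.*

*(ii) For fixed real $t$, $\mathcal E_d(\varepsilon_0+t/\sqrt d)\to\Phi(-8t)$ as $d\to\infty$.*

*(iii) For fixed $d\ge3$, as $\varepsilon\uparrow1/2$,*
$$\mathcal E_d(\varepsilon)\sim\frac{d}{(d-2)\Gamma(d/2)}\left\{\frac{\Gamma(d/2+1)}{\Gamma((d+1)/2)}\,(1-2\varepsilon)\right\}^{d-2}.$$

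*(iv) For $d=2$, $\mathcal E_2(\varepsilon)\ge\pi/4$ for all $\varepsilon<1/2$, and $\mathcal E_2(\varepsilon)\to\pi/4$ as $\varepsilon\uparrow1/2$.*

Some comments follow.

(1) The weights that give (6) are smooth approximations of $w(r)=r^{-2}1\{r<R_\varepsilon\}$.

(2) The value $\pi/4$ is the efficiency of the bivariate spatial median (Brown, 1983). The plane is exceptional because $E\|X\|^{-2}=\infty$ there. Bivariate simulations therefore cannot reveal the loss in (iii).

(3) The number $2\varepsilon_0=1-1/\sqrt2$ is the known limit of the spatial depth of a typical observation in high dimension (see Dutta, Sarkar, and Ghosh, 2016).

(4) The bound (5) contains no unspecified constant. Table 1 evaluates it. At $d=20$, requiring a 25% breakdown point reduces the attainable ARE from 1.000 to at most 0.015.

Table 1. Upper bounds from (5), rounded up, on the ARE of any spatial DL-statistic with monotone weight and breakdown point at least $\varepsilon$.

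| $d$ | $\varepsilon=1/5$ | $\varepsilon=1/4$ | $\varepsilon=1/3$ |
|---|---|---|---|
| 6 | 0.99 | 0.58 | 0.14 |
| 10 | 0.55 | 0.18 | 0.0092 |
| 20 | 0.20 | 0.015 | 0.000016 |

### 3.2. *Efficiency of simplicial DL-statistics*

**Theorem 3.5:** *For simplicial depth, $\mathcal E_d(1/\sqrt{d!})\to0$ exponentially fast as $d\to\infty$. There is an absolute constant $a\in(0,1)$ such that $\mathcal E_d(a^d/\sqrt{d!})\to1$.*

The logarithm of the critical breakdown point is thus $-\frac12d\log d+O(d)$. We do not determine the term of order $d$.

### 3.3. *Efficiency of generalized Tukey DL-statistics*

Let $v^*\approx4.669$ be the unique root in $(3,\infty)$ of
$$2v^{3/2}(v-1)=(v+1)^2e^{(v-3)/2}.$$
Put $\rho^*=v^*(v^*-1)/(v^*+1)\approx3.022$ and $\beta^*=\rho^*/2\approx1.511$.

**Theorem 3.6:** *Let the tuning constant $c$ and $\beta>0$ be fixed, and let $d\to\infty$.*

*(i) For the Tukey and Huber type depths, $\mathcal E_d(e^{-\beta d})\to1$ if $\beta>\beta^*$, and $\mathcal E_d(e^{-\beta d})\to0$ exponentially fast if $\beta<\beta^*$. Moreover, for each $\rho_1<\rho^*$, the supremum of $\mathrm{ARE}(W)$ over monotone weights with $R(W)^2\le\rho_1d$ tends to zero exponentially fast.*

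*(ii) For the smoothed Tukey depth, $\mathcal E_d(e^{-\beta\sqrt d})\to1$ if $\beta>c$, and $\mathcal E_d(e^{-\beta\sqrt d})\to0$ exponentially fast if $\beta<c$.*

Since $H(\rho^*)\approx0.458$, a monotone Tukey depth weight that trims even a fraction $e^{-0.45d}$ of the normal population has exponentially small efficiency. For spatial depth, by (6), the best efficiency after trimming a fixed fraction tends to the fraction retained.

*Comparison with the projection depth*

These bounds are specific to the depths considered. Projection DL-statistics combine a breakdown point near $1/2$ with high normal efficiency (Zuo, Cui, and He, 2004; Zuo, Cui, and Young, 2004). The projection depth of a receding minority cluster tends to zero. Under the three depths above, such a cluster keeps a positive depth determined by its mass, and that depth level must be trimmed.

## 4. Appendix: Proofs

**Proof of Lemma 2.1.** (i) For spatial depth, suppose $W(t)\ne0$ for some $t\in(0,2\varepsilon)$. Choose $a,b>0$ with $a+2b=t$ and $\eta=a+b<\varepsilon$. For $j\in\{2,3\}$, let
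$$F_n=(1-\eta)F_0+a\delta_{ne_1}+b\delta_{jne_1}.$$
Then $D(ne_1,F_n)\to t$ and $D(jne_1,F_n)\to b$. The numerator of $L(F_n)$, divided by $n$, tends to $\{aW(t)+jbW(b)\}e_1$, which is nonzero for at least one $j$. The denominator is bounded, so $L$ does not resist $\eta$. Since contamination neighborhoods are nested, $\varepsilon^*(W)\le\eta<\varepsilon$.

For the other depths, take $F_n=(1-\eta)F_0+\eta\delta_{ne_1}$ with $\eta<\varepsilon$. Resistance forces $W(D(ne_1,F_n))\to0$. The depth $D(ne_1,F_n)$ is at least $1-(1-\eta)^{d+1}$ in the simplicial case, and at least $\eta P(Y\ge0)\ge\eta/2$ in the generalized Tukey case. Use monotonicity and let $\eta\uparrow\varepsilon$.

(ii) Let $F=(1-\eta)F_0+\eta G$ with $\eta<\varepsilon$. Since $\eta<1/2$, the scales $\sigma(F_u)$ are bounded by a number $s_\eta$ independent of $G$ and $u$. For $\|x\|=r$, the three depths are at most
$$1-(1-\eta)m(r)+\eta,\qquad1-(1-\eta)^{d+1}+h(r),\qquad\eta+P(Z+s_\eta|Y|\ge r),$$
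respectively. Each bound is below $\tau_+$ for large $r$. The weights are thus nonnegative and vanish outside a ball that does not depend on $G$. □

**Proof of Lemma 2.2.** By invariance, $k(-x,z)=k(x,-z)$. Take $x=re_1$ and $z=(z_1,z')\neq x$ with $z_1>0$. Then
$$\cos\alpha=\frac{z_1-r}{\sqrt{(z_1-r)^2+\|z'\|^2}},\qquad\sin\alpha=\frac{\|z'\|}{\sqrt{(z_1-r)^2+\|z'\|^2}}.$$
Neither quantity increases when $z$ is replaced by $-z$. This settles the spatial case. The generalized Tukey case is immediate from (3).

For simplicial depth, it suffices to write $q$, for fixed $r$, as a function that is nondecreasing in each of $\cos\alpha$ and $\sin\alpha$. Let $u=S(x-z)$, and let $M$ be the matrix with columns $X_i-x$, $i\le d$. Up to a null event, $x\in\Delta[z,X_1,\dots,X_d]$ exactly when $Mt=u$ has a solution $t\in(0,\infty)^d$. This solution is then unique.

Rice's formula (Azaïs and Wschebor, 2009, Theorem 6.2) gives the expected number of solutions for a $C^1$ Gaussian field with nondegenerate marginals and, almost surely, no singular solution. The field $t\mapsto Mt$ meets these conditions, and the formula reads
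$$q(x,z)=\int_{(0,\infty)^d}p_{Mt}(u)\,E\big[|\det M|\ \big|\ Mt=u\big]\,dt .$$
Here $Mt\sim N(-(\mathbf 1^Tt)x,\|t\|^2I_d)$. Its density $p_{Mt}(u)$ is an increasing function of $-u^Tx=r\cos\alpha$.

For the second factor, choose an orthonormal basis $f_1=t/\|t\|,f_2,\dots,f_d$ with $\mathbf 1\in\operatorname{span}(f_1,f_2)$. The vectors $Mf_j$ are independent and normal with identity covariance. Their means are $-(\mathbf 1^Tf_j)x$, which vanish for $j\ge3$. Let $\Pi$ be the projection onto $u^\perp$. Conditioning on $Mf_1=u/\|t\|$ and applying Gram–Schmidt gives
$$E\big[|\det M|\ \big|\ Mt=u\big]=\frac{c_d}{\|t\|}\,E\big\|\Pi X-(\mathbf 1^Tf_2)\Pi x\big\|,$$
where $c_d>0$ depends only on $d$. This is a convex, rotation invariant function of $\Pi x$, and so is nondecreasing in $\|\Pi x\|=r\sin\alpha$. This proves the reflection inequality.

Finally, for monotone $W$,
$$z^TB(z)=\int_{x^Tz>0}x^Tz\;W'(D(x,F_0))\{k(x,z)-k(-x,z)\}\,dF_0(x)\ge0 .$$
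Hence $A(z)^TB(z)\ge0$, which gives (4). □

**Proof of Theorem 3.1.** If a function $f$ vanishes on $(R,\infty)$, the Cauchy–Schwarz inequality gives
$$\{Ef(\|X\|)\}^2\le J_d(R)\cdot d^{-1}E\big[\|X\|^2f(\|X\|)^2\big].\tag{7}$$
With $f=w$ this reads $\|A\|_*^2\ge1/J_d(R(W))$. Now apply (4). □

Let $p$ be the density of $\|X\|$, so that $(rp(r))'=(d-r^2)p(r)$. From now on $\theta$ is uniform on the unit sphere and $\xi$ is its first coordinate. For the spatial and generalized Tukey depths we have $h'<0$, and polar coordinates turn (1) into
$$B(z)=-\frac1d\int_0^\infty rp(r)w'(r)K_r(z)\,dr,\qquad K_r(z)=\frac{d\,E[\theta\,k(r\theta,z)]}{-h'(r)}.\tag{8}$$
For spatial depth,
$$K_r(z)=\frac{\kappa(\|z\|/r)}{m'(r)}S(z),\qquad\kappa(t)=d\,E\frac{\xi(t\xi-1)}{\ell},\qquad\ell=\sqrt{1+t^2-2t\xi}.$$

**Lemma 4.1:** *For $d\ge2$, the function $m$ is smooth, $|\kappa|\le2$, $\kappa(\infty)=1$, and*
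$$m'(r)\ge\frac{d-1}{(r^2+d+2)^{3/2}},\qquad m'(0)=\frac{\Gamma((d+1)/2)}{\sqrt2\,\Gamma(d/2+1)}.$$
*For $d\ge3$, in addition, $\kappa\in C^1(0,\infty)$ and*
$$|t\kappa'(t)|\le C\sqrt d,\qquad|rm''(r)|\le3m'(r),\qquad\frac r{\sqrt{r^2+d+2}}\le m(r)\le\frac r{\sqrt{r^2+d-2}}.$$

**Proof.** Let $V=(V_1,V')\sim N(re_1,I_d)$. Then $m(r)=E[V_1/\|V\|]$ and $m'(r)=E[\|V'\|^2/\|V\|^3]$. Under the law tilted by $\|V'\|^2/(d-1)$, the mean of $\|V\|^2$ is $r^2+d+2$. Jensen's inequality gives the lower bound on $m'$.

Insert $\|V\|^{-3}\propto\int_0^\infty s^{1/2}e^{-s\|V\|^2/2}ds$ in the formula for $m'$, take the expectation, and substitute $y=s/(1+s)$. This gives
$$m'(r)\propto\int_0^1e^{-r^2y/2}y^{1/2}(1-y)^{(d-3)/2}dy=r^{-3}\int_0^{r^2}e^{-y/2}y^{1/2}(1-y/r^2)^{(d-3)/2}dy .$$
Thus $m'$ is smooth and decreasing, and for $d\ge3$ the function $r^3m'(r)$ is increasing. Hence $|rm''|\le3m'$.

Let $T$ be noncentral $\chi^2_{d+2}$ with noncentrality $r^2$. The standard identity $E[V_1f(\|V\|^2)]=rEf(T)$ gives $m(r)=rET^{-1/2}$. This yields $m'(0)$ and, by Jensen's inequality, the lower bound on $m$. Represent $T$ as $\chi^2_{d+2+2\nu}$, with $\nu$ Poisson of mean $r^2/2$. Then $ET^{-1}=E(d+2\nu)^{-1}$, and for $d\ge3$,
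$$1=E\frac{d-2}{d-2+2\nu}+E\frac{r^2}{d+2\nu}\ge(d-2+r^2)\,ET^{-1}.$$
The upper bound on $m$ follows from $ET^{-1/2}\le(ET^{-1})^{1/2}$.

The density of $\xi$ is proportional to $(1-\xi^2)^{(d-3)/2}$, so $E[\xi f(\xi)]=E[(1-\xi^2)f'(\xi)]/(d-1)$. Therefore
$$\kappa(t)=\frac d{d-1}E\frac{t^2(1-\xi^2)(t-\xi)}{\ell^3}.$$
Since
$$\ell^2=(t-\xi)^2+(1-\xi^2)=(1-t\xi)^2+t^2(1-\xi^2),$$
the integrand has modulus at most 1, and $|\kappa|\le2$. Dominated convergence in the definition of $\kappa$ gives $\kappa(\infty)=dE\xi^2=1$.

Finally, $t\,\partial_t\{(t\xi-1)/\ell\}=t^2(1-\xi^2)/\ell^3$ lies between 0 and $(1-\xi^2)^{-1/2}$, which is integrable for $d\ge3$. Thus $\kappa$ is $C^1$, and
$$|t\kappa'(t)|\le d\,E\frac{|\xi|}{\sqrt{1-\xi^2}}=d\,E|Z|\,E\chi_{d-1}^{-1}\le C\sqrt d.\qquad\square$$

**Proof of Theorem 3.2.** By Lemma 4.1, uniformly in $z\neq0$,
$$\|K_r(z)\|\le C\sqrt d\,(1+r^2/d)^{3/2},\qquad\|r\partial_rK_r(z)\|\le Cd\,(1+r^2/d)^{3/2}.$$
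Integrate (8) by parts. The boundary terms vanish because $w$ is bounded, and
$$B(z)=\int_0^\infty w(r)\Big\{\Big(1-\frac{r^2}d\Big)K_r(z)+\frac rd\,\partial_rK_r(z)\Big\}p(r)\,dr .$$
Put $b(t)=(|1-t|+d^{-1/2})(1+t)^{3/2}$ and $R=R(W)$. Then $\|B\|_*\le C\,E[|w(\|X\|)|\,b(\|X\|^2/d)]$, and the Cauchy–Schwarz inequality gives
$$\|B\|_*^2\le C\|A\|_*^2\;\frac d{d-2}\,E\big[b(\chi^2_{d-2}/d)^2;\ \chi^2_{d-2}\le R^2\big].$$
The last expectation is at most $C/d$, because $E(1-\chi^2_{d-2}/d)^4\le C/d^2$ and $E(1+\chi^2_{d-2}/d)^6\le C$. If $R^2\le d$, it is also at most $CJ_d(R)$, since $b\le C$ on $[0,1]$. If $R^2>d$, then $J_d(R)\ge1/2>1/d$, and the first bound suffices. □

**Proof of Theorem 3.3.** The bounds on $R_\varepsilon$ follow from those on $m$ in Lemma 4.1. By Lemma 2.1, any weight with $\varepsilon^*(W)\ge\varepsilon$ has $R(W)\le R_\varepsilon$. Theorem 3.1 then completes (5). By (7), every such weight satisfies $\|A\|_*^2\ge1/J_d(R_\varepsilon)$.

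Conversely, choose nonincreasing $C^1$ functions $w_j\ge0$ that are constant near 0, vanish on $[R_\varepsilon,\infty)$, and increase to $r^{-2}$ on $(0,R_\varepsilon)$. After normalization, $w_j\circ h^{-1}$ is a monotone weight with breakdown point at least $\varepsilon$. Since $r^2w_j^2\le w_j$, it satisfies
$$\|A\|_*^2=\frac{E[\|X\|^2w_j(\|X\|)^2]}{d\,\{Ew_j(\|X\|)\}^2}\le\frac1{d\,Ew_j(\|X\|)}\longrightarrow\frac1{d\,E[\|X\|^{-2};\|X\|\le R_\varepsilon]}.\tag{9}$$
So the infimum of $\|A\|_*$ is $J_d(R_\varepsilon)^{-1/2}$ over either class of weights. By Theorem 3.2, $\|A+B\|_*/\|A\|_*$ differs from 1 by at most the right side of (6), uniformly over both classes. Taking infima gives (6). □

**Proof of Corollary 3.4.** In (i)–(iii) the right side of (6) tends to zero, so it suffices to evaluate $J_d(R_\varepsilon)$.

Part (i) follows from (5), the law of large numbers, and Cramér's theorem. For (ii), $\lambda'(\varepsilon_0)=-8\sqrt2$ gives $R_\varepsilon^2=d-8t\sqrt{2d}+O(1)$, and the central limit theorem applies. For (iii), use $R_\varepsilon\sim(1-2\varepsilon)/m'(0)$ together with $P(\chi^2_{d-2}\le R^2)\sim(R^2/2)^{(d-2)/2}/\Gamma(d/2)$ as $R\to0$.

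For (iv), let $d=2$ and let $W$ be monotone with $R(W)\le R_\varepsilon$. By (8), $B$ is the integral of $K_r$ against a nonnegative measure on $[0,R_\varepsilon]$. Integration by parts shows that this measure has mass
$$1-\tfrac12E[\|X\|^2w(\|X\|)]\in[1-R_\varepsilon^2/2,\,1].$$
By Lemma 4.1 and dominated convergence, $\|K_r-S/m'(0)\|_*\to0$ as $r\to0$. Hence, uniformly in $W$ as $\varepsilon\uparrow1/2$,
$$\|B\|_*^2\to\frac1{2m'(0)^2}=\frac4\pi .$$
By (4), $\|B\|_*\le\|\mathrm{IF}\|_*\le\|B\|_*+\|A\|_*$. The limit in (9) is zero when $d=2$, so $\inf\|A\|_*=0$ for every $\varepsilon$. Thus $\mathcal E_2(\varepsilon)\to\pi/4$. The inequality follows because $\mathcal E_2$ is nonincreasing. □

The attainability parts of the last two theorems use the following observation.

**(∗)** Fix $\rho>1$ and put $r_0=\sqrt{\rho d}$. Suppose that $W$ is monotone and left unnormalized, with $0\le w\le1$ and $w=1$ on $[0,r_0]$. Then $Ew(\|X\|)\to1$ and $\|A\|_*\to1$, so $\|B\|_*\to0$ implies $\mathrm{ARE}(W)\to1$. Theorem 3.1 gives $\mathcal E_d\le d/(d-2)$. Hence $\|B\|_*\to0$ also implies $\mathcal E_d(\varepsilon_d)\to1$ whenever $\varepsilon_d\le\varepsilon^*(W)$.

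One such weight is the *ramp*. With $\tau=h(r_0)/2$, it equals 0 on $[0,\tau]$ and 1 on $[2\tau,1]$, and satisfies $0\le W'\le2/\tau$. For the ramp, $W'(D(x,F_0))\ne0$ implies $D(x,F_0)<2\tau$ and $\|x\|>r_0$.

**Proof of Theorem 3.5.** *Upper bound.* The ball of radius $\sqrt d/2$ contains a unit cube, and $E\det(X_2-X_1,\dots,X_{d+1}-X_1)^2=(d+1)\,d!$. Therefore
$$h(\sqrt d/2)\le\int D(x,F_0)\,dx=E\operatorname{vol}\Delta[X_1,\dots,X_{d+1}]\le\sqrt{(d+1)/d!}.$$
For $\varepsilon=1/\sqrt{d!}$ and large $d$, this is at most $(d+1)\varepsilon/2\le\tau_-$. Lemma 2.1 gives $R(W)\le\sqrt d/2$. Theorem 3.1 then bounds the ARE by $J_d(\sqrt d/2)$, which is exponentially small.

*A lower bound on the depth.* Let $\|x\|=r_0=\sqrt{\rho d}$ with $\rho\ge16$. Constants $C$ do not depend on $\rho$. Let $\Omega=\{\max_{i\le d}\|X_i\|\le r_0\}$. The point $x$ lies in $\Delta[X_1,\dots,X_{d+1}]$ whenever $X_{d+1}$ belongs to
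$$\Big\{x+\sum_{i\le d}t_i(x-X_i):\ t_i\ge0,\ \sum t_i\le0.1\Big\}.$$
This set has volume $10^{-d}|\det(X_1-x,\dots,X_d-x)|/d!$. On $\Omega$ it lies in the ball of radius $1.2r_0$, where the normal density is at least $(2\pi)^{-d/2}e^{-0.72r_0^2}$.

By multilinearity, the average of $s_1\cdots s_d\det(s_1X_1-x,\dots,s_dX_d-x)$ over all signs $s_i=\pm1$ equals $\det(X_1,\dots,X_d)$. Sign changes preserve $\Omega$ and the law of the $X_i$. Hence
$$E\big[|\det(X_1-x,\dots,X_d-x)|;\Omega\big]\ge E\big[|\det(X_1,\dots,X_d)|;\Omega\big]\ge2^{-d}\prod_{j=1}^dE\chi_j\ge C^{-d}\sqrt{d!}.$$
The middle step uses the independence of lengths and directions, together with $E[\|X\|;\|X\|>r_0]\le d/r_0\le E\|X\|/2$. The last step uses $E\chi_j\ge\sqrt{j/2}$. We conclude that
$$2\tau=h(r_0)\ge C^{-d}e^{-0.72r_0^2}/\sqrt{d!}.\tag{10}$$

*Attainability.* Use the ramp. Let $f_0$ be the density of $F_0$, and put
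$$f(x)=\|x\|f_0(x)1\{\|x\|>r_0\}\le Ce^{-0.45r_0^2}e^{-0.04\|x\|^2}.$$
The term $h(r)$ in $k$ contributes nothing to $B$, so
$$\|B(z)\|\le\frac{2(d+1)}\tau\int_{D(x,F_0)<2\tau}f(x)\,q(x,z)\,dx.\tag{11}$$
Since $Eq(x,X)=D(x,F_0)$, it follows that
$$E\|B(X)\|\le4(d+1)\int f\le C^de^{-0.45r_0^2}.$$

Next we bound $B$ uniformly. The simplex $\Delta[z,X_1,\dots,X_d]$ lies in the union of the lines parallel to $z-X_1$ that meet the facet $\operatorname{conv}(X_1,\dots,X_d)$. The integral of $f$ along any line is at most $Ce^{-0.45r_0^2}$. The Gram determinant of $X_2-X_1,\dots,X_d-X_1$ has mean $d\cdot d!$, so the facet has mean $(d-1)$-volume at most $d^{3/2}/\sqrt{d!}$. The integral in (11) is at most $E\int_{\Delta[z,X_1,\dots,X_d]}f$. Therefore
$$\sup_z\|B(z)\|\le\frac{C^de^{-0.45r_0^2}}{\tau\sqrt{d!}}.$$

Multiplying the two bounds and using (10) gives $E\|B(X)\|^2\le C^de^{-0.18\rho d}$. This tends to zero when $\rho$ is a sufficiently large absolute constant. By Lemma 2.1 and (10), $\varepsilon^*(W)\ge\tau/(d+1)\ge a^d/\sqrt{d!}$ for an absolute $a\in(0,1)$. Now apply (∗). □

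**Proof of Theorem 3.6.** (i) In these two cases $|Y|\le c$ and $h(r)=\exp\{-r^2/2+O(r)\}$ as $r\to\infty$. Error terms may depend on $c$.

*Step 1: the size of $K_r$.* Integrating against the density of $\xi$ gives, for real $t$,
$$d\,E[\theta\,1\{\theta^Tz\ge t\}]=\gamma_d\,(1-t^2/\|z\|^2)_+^{(d-1)/2}S(z),$$
where $\gamma_d>0$ is of exact order $\sqrt d$. By (3) and (8),
$$K_r(z)=\gamma_d\,\frac{E\big(1-(r-Y)^2/\|z\|^2\big)_+^{(d-1)/2}}{E\varphi(r-Y)}\,S(z).$$
Let $r_0=\sqrt{\rho d}$, $t_-=r_0-c$, and $t_+=r_0+1+c$. All estimates below are uniform for $\rho$ in compact subsets of $(0,\infty)$. For large $d$ and all $r\in[r_0,r_0+1]$,
$$K^-(z)\le S(z)^TK_r(z)\le K^+(z),\qquad K^\pm(z)=\frac{\gamma_d\,(1-t_\mp^2/\|z\|^2)_+^{(d-1)/2}}{\varphi(t_\pm)}.$$
The density of $\|X\|^2/d$ at $v$ is $v^{-1}\exp\{-dH(v)+O(\log d)\}$. Laplace's method therefore gives
$$\|K^\pm\|_*^2=e^{d\Lambda(\rho)+o(d)},\qquad\Lambda(\rho)=\max_{v>\rho}\{\rho+\log(1-\rho/v)-H(v)\}.\tag{12}$$

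*Step 2: the exponent.* The maximizer in (12) is the unique $v>1$ with $\rho=v(v-1)/(v+1)$, and it increases with $\rho$. We have $\Lambda(0+)=0$ and $\Lambda'(\rho)=(v-1)/(2v)$, so $\Lambda>0$. Define the continuous function
$$\Psi(\rho)=\Lambda(\rho)-2H(\rho)1\{\rho>1\}.$$
For $\rho>1$, substitution gives
$$\Psi(\rho)=\log\frac{2v^{3/2}(v-1)}{(v+1)^2}-\frac{v-3}2,\qquad\Psi'(\rho)=\frac{(v+1)(3-v)}{2v(v-1)}.$$
Thus $\Psi$ increases until $v=3$ and then decreases to $-\infty$. It is positive on $(0,\rho^*)$ and negative on $(\rho^*,\infty)$.

*Step 3: the upper bound.* We may assume $1<\rho_1<\rho^*$. Let $W$ be monotone with $R(W)^2\le\rho_1d$, and let $Q$ be the cdf of $\|X\|$. Integration by parts shows that $\mu(dr)=-w'(r)Q(r)\,dr$ is a probability measure on $[0,R(W)]$. In terms of $\mu$,
$$w(s)=\int\frac{1\{r>s\}}{Q(r)}\,\mu(dr),\qquad B=\int\frac{rp(r)}{d\,Q(r)}\,K_r\,\mu(dr).$$

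Suppose first that $\mu[0,\sqrt d/2]\ge1/2$. Restricting the first integral to this interval gives a function $f$ with $0\le f\le w$ and $Ef(\|X\|)\ge1/2$, vanishing beyond $\sqrt d/2$. By (7), $\|A\|_*^2\ge1/\{4J_d(\sqrt d/2)\}$, which is exponentially large.

Otherwise, some interval $[r_0,r_0+1]$ with $\rho=r_0^2/d\in[1/4,\rho_1]$ has $\mu$-mass at least $1/(4\sqrt d)$. On this interval,
$$p(r)=e^{-dH(\rho)+o(d)},\qquad Q(r)=e^{-dH(\rho)1\{\rho\le1\}+o(d)}.$$
Every $K_r(z)$ is a nonnegative multiple of $z$, so discarding the rest of $\mu$ can only decrease $\|B(z)\|$. By (12), $\|B\|_*^2\ge e^{d\Psi(\rho)+o(d)}$. This is exponentially large, since $\Psi$ has a positive minimum on $[1/4,\rho_1]$.

In both cases (4) shows that the ARE is exponentially small, uniformly in $W$. If $\varepsilon^*(W)\ge e^{-\beta d}$, Lemma 2.1 gives $R(W)^2\le(2\beta+o(1))d$. This proves the assertion for $\beta<\beta^*$.

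*Step 4: attainability.* For $\beta>\beta^*$, choose $\rho\in(\rho^*,2\beta)$. Let $w$ be a nonincreasing $C^1$ function with $w=1$ on $[0,r_0]$, $w=0$ on $[r_0+1,\infty)$, and $|w'|\le2$. Take $W=w\circ h^{-1}$, extended by constants. For large $d$ we have $h(r_0+1)\ge e^{-\beta d}$, so $\varepsilon^*(W)\ge e^{-\beta d}$ by Lemma 2.1. By (8) and (12), $\|B\|_*^2\le e^{d\Psi(\rho)+o(d)}\to0$. Now apply (∗).

(ii) For the smoothed Tukey depth and $r\ge0$,
$$\tfrac14e^{-cr}\le h(r)=E\big(1+e^{c(r-Z)}\big)^{-1}\le e^{c^2/2}e^{-cr}.$$
If $\beta<c$ and $\varepsilon^*(W)\ge e^{-\beta\sqrt d}$, Lemma 2.1 gives $R(W)\le(\beta/c)\sqrt d+O(1)$. Theorem 3.1 then shows that the ARE is exponentially small.

If $\beta>c$, use the ramp with $1<\rho<(\beta/c)^2$. For large $d$, $\varepsilon^*(W)\ge\tau\ge e^{-\beta\sqrt d}$. By (1) and (3),
$$\sup_z\|B(z)\|\le\frac2\tau\,E\big[\|X\|;\|X\|>r_0\big]=e^{-dH(\rho)+o(d)}\to0,$$
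and (∗) completes the proof. □
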